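\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=brown,citecolor=blue]{hyperref}
\usepackage{xcolor}
\usepackage{cleveref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ALM}{\texttt{ALM}}
\newcommand{\PALM}{\texttt{PALM}}
\newcommand{\GDA}{\texttt{GDA}}
\newcommand{\PDHG}{\texttt{PDHG}}
\newcommand{\ADMM}{\texttt{ADMM}}
\allowdisplaybreaks

\begin{document}

\title{Universality of Proximal Augmented Lagrangian Methods: Realization of Monotone Operators and PSPACE-Completeness on Linear Programs}
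\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outer iteration of the proximal augmented Lagrangian method (\PALM) is an implicit gradient descent-ascent (\GDA) step, and its accelerated variants can be analyzed through monotonicity alone. We ask whether the structure discarded in this analysis makes the iteration any simpler, and find that it does not, even for linear programs. First, every maximal monotone operator on $\R^d$ is realized by a linear program: on bounded sets and compact ranges of step sizes, \PALM{} reproduces its resolvents to any accuracy. Hence every implicit scheme with fixed scalar coefficients has the same dimension-free worst-case residual on linear programs as on all monotone operators, and bounding its worst-case primal-dual gap by the variational inequality loses at most a factor of two. Second, linear programs of polynomial size make the iteration carry out arbitrary polynomial-space computations. For rational data in binary, it is PSPACE-complete to approximate, to constant absolute accuracy, the optimal solution to which \PALM{} converges, and PSPACE-hard to estimate its iteration count within any fixed power. This holds with step sizes $k^r$ for every integer $r\geq0$. It also holds for the classical method (\ALM), and for \PDHG{} and \ADMM{} with constant parameters, all without momentum or restarts. Finally, relative accuracy separates minimization from minimax optimization. With error measured against the initial distance to the solution set, the limiting multiplier of \ALM{} has a fully polynomial approximation scheme, whereas that of \PALM{} is NP-hard to approximate within some absolute constant.
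\end{abstract}

\section{Introduction}
\label{sec: intro}

Augmented Lagrangian methods and their splitting relatives are standard tools for convex problems with linear constraints, from discretized flow equations to very large linear programs. They replace the constrained problem by a sequence of easier ones, and their efficiency depends on how this outer sequence behaves.

Consider the problem of minimizing a closed proper convex function $f$ subject to $Ex=h$, with Lagrangian $L(x;y)=f(x)+\langle y,Ex-h\rangle$. Given step sizes $s_k>0$, the proximal augmented Lagrangian method (\PALM) reads
\begin{equation}
\label{eqn: palm}
\left\{\begin{aligned}
&x_k=\argmin_x\Big\{L(x;y_{k-1})+\frac{s_k}{2}\|Ex-h\|^2+\frac{1}{2s_k}\|x-x_{k-1}\|^2\Big\},\\
&y_k=y_{k-1}+s_k(Ex_k-h).
\end{aligned}\right.
\end{equation}
Deleting the last term of the subproblem gives the classical method (\ALM). Our main example is the linear program
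\begin{equation}
\label{eqn: lp}
\min\ \langle c,x\rangle\quad\mathrm{s.t.}\quad Ex=h,\quad x\geq0,
\end{equation}
where the sign constraints are included in $f$.

\citet{liu2026} recently designed accelerated outer iterations by reading~\eqref{eqn: palm} as implicit gradient descent-ascent (\GDA) with polynomially growing step sizes. Their Lyapunov functions use a variational inequality in place of the objective gap, and they regard this as a passage from minimization to minimax optimization. Such an analysis forgets that the coupling is bilinear and that the nonlinearity comes from a single convex function. In this paper we determine how much is lost by forgetting this, and how complicated the outer iteration can be.

\subsection{The implicit GDA viewpoint and its converse}

For a maximal monotone operator $M$, write $J_{sM}=(I+sM)^{-1}$. We call $z_k=J_{s_kM}z_{k-1}$ an \emph{implicit orbit} of $M$, and $\tau_k=s_1+\dots+s_k$ its elapsed time. With $z=(x,y)$, the iteration~\eqref{eqn: palm} is an implicit orbit of
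\begin{equation}
\label{eqn: F}
F(x,y)=\big(\partial f(x)+E^\top y,\ h-Ex\big).
\end{equation}
This identity goes back to \citet{rockafellar1976b}; see \citet{li2026} for recent extensions. If $z^*$ is a saddle point and $g\in F(z)$, convexity gives
\begin{equation}
\label{eqn: vi}
L(x;y^*)-L(x^*;y)\leq\langle g,z-z^*\rangle,
\end{equation}
and the right-hand side is the potential used by \citet{liu2026}.

The operators~\eqref{eqn: F} look special. Each is a subdifferential plus a skew linear map, and general monotone operators have no such decomposition~\citep{borwein2007}. Decompositions of monotone operators can also be exploited for acceleration~\citep{lee2026}. For certain schemes the worst case over monotone operators is known to be attained by linear examples~\citep{gu2020,park2022}, but these results concern one scheme at a time. We prove a converse to the implicit \GDA{} viewpoint that applies to all schemes with fixed scalar coefficients. It builds on the representation of monotone operators by saddle functions and by convex functions, due to \citet{krauss1985} and \citet{fitzpatrick1988}.

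\subsection{From worst-case rates to individual instances}

A worst-case rate does not say which solution is returned on a given instance, or how long that instance takes. For linear programs, the second question has led to bounds based on Hoffman constants and on finer geometric quantities~\citep{applegate2023,lu2023}. One would like a computable bound that is always of roughly the right size.

For the simplex method, questions of this kind are known to be hard. Following \citet{adler2014} and \citet{disser2019}, \citet{fearnley2015} proved that finding the solution returned by Dantzig's rule is PSPACE-complete. \citet{chatziafratis2019} obtained a related result for online gradient descent with a changing sequence of losses. Those constructions can use discontinuous decisions. Here the problem is fixed, each step is continuous and nonexpansive, and the iterates converge, so no perturbation is ever amplified. We encode a computation by placing the coordinates on widely separated scales, so that information passes in one direction only. \citet{kawamura2010} used layered computation without feedback to prove that Lipschitz differential equations are PSPACE-complete. In his setting the vector field can be designed freely, while ours must come from a linear program. To our knowledge, no such hardness result was known for the methods studied here.

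\subsection{Overview of contributions}

\paragraph{Realization of monotone operators}
For every maximal monotone operator on $\R^d$, some linear program makes \PALM{} reproduce its resolvents to any prescribed accuracy, on a bounded set and a compact range of step sizes (\Cref{thm: universal}). The size of the program depends on the accuracy. It follows that, for implicit schemes with fixed scalar coefficients, the dimension-free worst-case residual on linear programs equals that on all monotone operators. For the worst-case primal-dual gap, the bound~\eqref{eqn: vi} loses at most a factor of two (\Cref{thm: transfer}).

\paragraph{PSPACE-completeness on linear programs}
We consider \ALM{} and \PALM{} with $s_k=k^r$, for a fixed integer $r\ge0$. We also consider the primal-dual hybrid gradient method (\PDHG) and the alternating direction method of multipliers (\ADMM), with constant parameters. For each method, deciding whether a coordinate of the limit is at most $1/3$ or at least $2/3$ is PSPACE-complete (\Cref{thm: limit}). So is distinguishing, for fixed $p$, between runs that come within $1/3$ of the solution set in $K$ iterations and runs that are still at distance $2/3$ after $K^p$ iterations (\Cref{thm: count}). The hard programs have polynomial bit length, and their coefficients range over exponentially different magnitudes. These results concern the methods without momentum or restarts.

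\paragraph{A separation between minimization and minimax optimization}
Let $R$ be the initial distance to the solution set. On linear programs, with $s_k=k^r$, the limiting multiplier of \ALM{} can be computed to accuracy $\varepsilon R$ in time polynomial in the input length and $1/\varepsilon$. For \PALM{} the same task is NP-hard for an absolute constant $\varepsilon$ (\Cref{thm: fptas,thm: apx}).

\subsection{Preliminaries and organization}

Norms are Euclidean unless indicated. We write $\mathcal N_Y$ for the normal cone of $Y$, $[y]_j$ for the $j$-th coordinate of $y$, and $\mathbf e_j$ for the $j$-th unit vector. The symbol $2^{\poly}$ denotes a bound, computable in polynomial time, whose logarithm is polynomial in the input length. For~\eqref{eqn: lp}, the multipliers of \ALM{} satisfy~\citep{rockafellar1976b}
\begin{equation}
\label{eqn: alm-proj}
y_k=\Proj_Y(y_{k-1}-s_kh),\qquad Y=\{y: c+E^\top y\geq0\}.
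\end{equation}
They form an implicit orbit of the subdifferential $h+\mathcal N_Y$, whose zeros are the dual solutions. We use the following standard facts.

\begin{itemize}
\item[(F1)] Resolvents are firmly nonexpansive, so $J_{sM}$ and $I-J_{sM}$ are nonexpansive. For every zero $z^*$, an implicit orbit satisfies $\|z_k-z^*\|^2+\|z_k-z_{k-1}\|^2\leq\|z_{k-1}-z^*\|^2$. If a zero exists and $\inf s_k>0$, the orbit converges to a zero~\citep{rockafellar1976a}.

\item[(F2)] Let $(z_k)$ and $(z'_l)$ be implicit orbits of $M$ from the same point $z_0$, and let $g_0\in M(z_0)$. Then~\citep{kobayashi1975,peypouquet2010}
\[
\|z_k-z'_l\|\leq\|g_0\|\Big((\tau_k-\tau'_l)^2+\sum_{i\leq k}s_i^2+\sum_{i\leq l}(s'_i)^2\Big)^{1/2}.
\]

\item[(F3)] If $M=\partial\psi$ and $z_0$ is at distance $R$ from the minimizers of $\psi$, then $\psi(z_k)-\min\psi\leq R^2/(2\tau_k)$ and $\|z_k-z_{k-1}\|/s_k\leq R/\tau_k$~\citep{guler1991}.

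\item[(F4)] A solvable rational system of linear inequalities has a solution of norm at most $2^{\poly}$. The distance from any point to its solution set is at most $2^{\poly}$ times the largest violation~\citep{hoffman1952,schrijver1986}. Convex quadratic programs can be solved exactly in polynomial time~\citep{kozlov1980}.
\end{itemize}

Multiplying $(c,E,h)$ by $\theta\in(0,1]$ has the same effect on \ALM{} and \PALM{} as multiplying all step sizes by $\theta$. For $s_k=\theta k^r$ and $T\geq1$, the first index with $\tau_k\geq T$ satisfies $k\leq2((r+1)T/\theta)^{1/(r+1)}$. Up to that index,
\begin{equation}
\label{eqn: small-steps}
s_k\leq2^r(r+1)\,T\,\theta^{1/(r+1)}.
\end{equation}

\Cref{sec: realization} realizes monotone operators by linear programs. \Cref{sec: qbf} constructs a linear program on which \ALM{} evaluates a quantified Boolean formula, and \Cref{sec: pspace} derives the completeness results. \Cref{sec: relative} treats relative accuracy, and \Cref{sec: conclusion} concludes. Each theorem is stated after the argument that proves it.

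\section{Realization of monotone operators}
\label{sec: realization}

We first show that auxiliary coordinates can be rescaled so that they barely affect an implicit step. We then use them to interpolate any finite monotone set by a linear program. Free variables are allowed in the linear programs of this section.

\subsection{Hidden coordinates}
\label{subsec: hidden}

Let $F$ be maximal monotone. Split its coordinates into visible and hidden ones, and write points as $(z;a)$. Let $D_\delta$ multiply the hidden coordinates by $\delta>0$, and set $F_\delta=D_\delta^{-1}FD_\delta^{-1}$. If $F$ comes from a linear program with Lagrangian $L$, then $F_\delta$ comes from the linear program with Lagrangian $L\circ D_\delta^{-1}$.

\begin{defn}
A pair $(z,g)$ of visible vectors is \emph{carried} by $F$, with \emph{witness} $a$, if $(g;0)\in F(z;a)$.
\end{defn}

For such a pair, $(g;0)\in F_\delta(z;\delta a)$, and hence $(I-J_{sF_\delta})(z+sg;\delta a)=(sg;0)$. Since $I-J_{sF_\delta}$ is nonexpansive,
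\begin{equation}
\label{eqn: one-step}
\|J_{sF_\delta}(z+sg;0)-(z;0)\|\leq\delta\|a\|\qquad\text{for all }s>0.
\end{equation}
Suppose that $(z_k,(z_{k-1}-z_k)/s_k)$ for $1\le k\leq K$, and $(z^*,0)$, are carried with witnesses of norm at most $B$. If $a^*$ is the last of these witnesses, then $w^*=(z^*;\delta a^*)$ is a zero of $F_\delta$. By~\eqref{eqn: one-step} and (F1), the implicit orbit $(w_k)$ of $F_\delta$ from $(z_0;0)$ satisfies
\begin{equation}
\label{eqn: shadow}
\left\{\begin{aligned}
&\|w_k-(z_k;0)\|\leq k\delta B, &&k\leq K,\\
&\|w_k-w^*\|\leq\|z_K-z^*\|+(K+1)\delta B, &&k\geq K.
\end{aligned}\right.
\end{equation}

\subsection{Realization by a linear program}

Let $M$ be maximal monotone on $\R^d$. Take a finite sample of its graph, written as $(\sqrt2p_j,\sqrt2u_j)$. Consider the linear program in $x\in\R^d$ and $\mu\geq0$ whose Lagrangian, with multipliers $(y,\pi,\alpha)$, is
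\begin{equation}
\label{eqn: sample-lp}
L=\sum_j\mu_j\langle p_j,u_j\rangle-\Big\langle y,\sum_j\mu_ju_j\Big\rangle+\Big\langle\pi,\,x-\sum_j\mu_jp_j\Big\rangle+\alpha\Big(\sum_j\mu_j-1\Big).
\end{equation}
This is a finite form of the conjugate of the Fitzpatrick function. Similar programs define the accuracy certificates of \citet{nemirovski2010}. Declare $(x,y)$ visible and $(\mu,\pi,\alpha)$ hidden. At the point
\[
x=y=p_i,\qquad\mu=\mathbf e_i,\qquad\pi=u_i,\qquad\alpha=\langle p_i,u_i\rangle,
\]
we have $\nabla_xL=-\nabla_yL=u_i$, $\nabla_\pi L=0$, $\partial_\alpha L=0$, and
\[
\partial_{\mu_j}L=\langle p_j-p_i,\,u_j-u_i\rangle\geq0,
\]
with equality for $j=i$. The normal cone of $\{\mu\geq0\}$ at $\mathbf e_i$ therefore contains $-\nabla_\mu L$. So the pair $((p_i,p_i),(u_i,u_i))$ is carried. In terms of the linear isometry $Uz=(z,z;0)/\sqrt2$, estimate~\eqref{eqn: one-step} becomes
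\begin{equation}
\label{eqn: sample-step}
\|J_{sF_\delta}U(z+sg)-Uz\|\leq\delta B\qquad\text{for every sampled pair }(z,g),
\end{equation}
where $B$ depends only on the sample.

It remains to choose the sample. Fix $R\geq1$ and $\eta>0$. The pairs $(J_{sM}\xi,(\xi-J_{sM}\xi)/s)$ with $\|\xi\|\leq R$ and $R^{-1}\leq s\leq R$ form a bounded subset of the graph. Indeed, $\|J_{sM}\xi-\bar z\|\leq\|\xi-\bar z-s\bar g\|$ for any fixed $\bar g\in M(\bar z)$. Include a finite $\eta$-net of this subset for the norm $\|z\|+R\|g\|$. Then~\eqref{eqn: sample-step} gives
\[
\|J_{sF_\delta}U\xi-UJ_{sM}\xi\|\leq2\eta+\delta B.
\]

Suppose also that $M$ has a zero and that step sizes with $\inf s_k>0$ are given. Take a finite $\eta$-net of starting points in the ball of radius $R$. Their orbits converge by (F1), so for some $K$ each $z_K$ is within $\eta$ of its limit $z^*$. Add the first $K$ graph pairs of each orbit, and each $(z^*,0)$, to the sample. By~\eqref{eqn: shadow}, $\|w_k-Uz_k\|\leq2\eta+(K+2)\delta B$ for all $k$. Passing from the net to an arbitrary starting point adds $2\eta$. Choosing first $\eta$ and then $\delta$ small proves the following theorem.

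\begin{theorem}
\label{thm: universal}
Let $M$ be maximal monotone on $\R^d$, and let $R\geq1$ and $\varepsilon>0$. There are a linear program, with operator $F$, and a linear isometry $U$ into its primal-dual space such that
\[
\|J_{sF}Uz-UJ_{sM}z\|\leq\varepsilon\qquad\text{whenever }\|z\|\leq R\text{ and }R^{-1}\leq s\leq R.
\]
If $M$ has a zero and step sizes with $\inf s_k>0$ are given, the program can be chosen with the following further property. For every $\|z_0\|\leq R$, the \PALM{} iterates $w_k$ from $Uz_0$ and the implicit orbit $(z_k)$ of $M$ satisfy $\sup_{k\geq0}\|w_k-Uz_k\|\leq\varepsilon$.
\end{theorem}

\begin{remark}
The error cannot be zero in general. An identity $J_{sF}U=UJ_{sM}$ would make $M$ cyclically monotone up to a constant skew map, which fails for $M(z_1,z_2)=(z_1+\sin z_2,z_2)$. For Douglas--Rachford splitting, and hence \ADMM{}, a general convex objective does give an exact realization. Let
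\[
\varphi(x,u)=\sup_{g\in M(p)}\{\langle x,g\rangle+\langle p,u\rangle-\langle p,g\rangle\}
\]
be the Fitzpatrick function. If $p=J_Mz$ and $g=z-p$, then $(g,p)\in\partial\varphi(p,g)$, so $J_{\partial\varphi}(z,z)=(p,g)$; compare \citet{simons2004}. The Douglas--Rachford step for minimizing $\varphi(x,u)$ subject to $u=0$ therefore maps $(z,z)$ to $(z,z)+(2p-z,0)-(p,g)=(J_Mz,J_Mz)$.
\end{remark}

\subsection{Worst-case performance of accelerated schemes}

A \emph{fixed implicit scheme} is given by steps $s_1,\dots,s_K>0$ and real coefficients $\beta_{k,i}$. Starting from $\xi_0=z_0$, it computes
\begin{equation}
\label{eqn: scheme}
z_k=J_{s_kM}\xi_{k-1},\qquad g_k=\frac{\xi_{k-1}-z_k}{s_k},\qquad\xi_k=z_0-\sum_{i\leq k}\beta_{k,i}g_i.
\end{equation}
The variable step-size scheme and the Nesterov-type implicit schemes of \citet{liu2026} have this form.

Run~\eqref{eqn: scheme} on an operator $M$ with a zero $z^*\neq z_0$. Sample the pairs $(z_k,g_k)$ and $(z^*,0)$, indexed by $k$ and $*$. Then run the same scheme on $F_\delta$ from $Uz_0$. By~\eqref{eqn: sample-step} and induction on $k$, its iterates and residuals tend to $Uz_k$ and $Ug_k$ as $\delta\to0$. The saddle point associated with $(z^*,0)$ tends to $Uz^*$. So every continuous function of the inner products of the vectors $z_k-z^*$ and $g_k$ is reproduced in the limit.

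The primal-dual gap needs a separate argument, because the Lagrangian depends on $\delta$. Let $\mu\geq0$ be the unscaled weights of the last iterate. Convergence of the last iterate and residual gives
\[
\sum_j\mu_j\to1,\qquad\sum_j\mu_jp_j\to p_K,\qquad\sum_j\mu_ju_j\to u_K.
\]
By~\eqref{eqn: sample-lp}, the gap equals $\sum_j\mu_j\langle p_j-p_*,u_j\rangle$. Monotonicity gives $\langle p_j,u_j\rangle\geq\langle p_j,u_K\rangle+\langle p_K,u_j\rangle-\langle p_K,u_K\rangle$. The lower limit of the gap is therefore at least
\[
\langle p_K-p_*,u_K\rangle=\tfrac12\langle g_K,z_K-z^*\rangle.
\]
The opposite inequalities follow from the maximal monotonicity of~\eqref{eqn: F} and from~\eqref{eqn: vi}. We obtain the following result.

\begin{theorem}
\label{thm: transfer}
For every fixed implicit scheme, each of the ratios
\[
\frac{\|g_K\|}{\|z_0-z^*\|}\qquad\text{and}\qquad\frac{\langle g_K,z_K-z^*\rangle}{\|z_0-z^*\|^2}
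\]
has the same supremum over linear programs as over all maximal monotone operators. The suprema range over all finite dimensions, all zeros $z^*$ and all $z_0\neq z^*$. If $V$ denotes the second supremum, then
\[
\frac V2\ \leq\ \sup_{\text{linear programs}}\frac{L(x_K;y^*)-L(x^*;y_K)}{\|z_0-z^*\|^2}\ \leq\ V.
\]
\end{theorem}

\section{A linear program that evaluates a quantified formula}
\label{sec: qbf}

The program~\eqref{eqn: sample-lp} spends one variable on each point of an orbit. We now build programs of polynomial size whose orbits perform exponentially long computations. We first show that the projection~\eqref{eqn: alm-proj} can update coordinates one after another. We then assemble a clock, logic gates and memory from such updates. The encoding of gates by linear inequalities is classical~\citep{dobkin1979}, and the memory element is a variant of the play operator of hysteresis theory~\citep{krasnoselskii1989}.

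\subsection{Cascades}

Write $v_{<j}=(v_1,\dots,v_{j-1})$. A \emph{cascade} is a polyhedron
\[
P=\{v\in\R^N:\ v_j\in I_j(v_{<j})\text{ for all }j\},\qquad I_j=[l_j^-,l_j^+].
\]
Here $l_j^-$ is a maximum of finitely many affine functions of $v_{<j}$, and $l_j^+$ is a minimum of such functions or is identically $+\infty$. We require $0\leq l_j^-\leq l_j^+$ whenever $v_{<j}$ satisfies the earlier constraints. Let $C\geq2$ be a Lipschitz constant of all finite endpoints for the maximum norm, and put $\Lambda=C^N$. Let $\clip(t,I)$ be the point of $I$ nearest to $t$. For admissible arguments,
\begin{equation}
\label{eqn: clip}
|\clip(t,I_j(v_{<j}))-\clip(t',I_j(v'_{<j}))|\leq\max\big\{|t-t'|,\ C\|v_{<j}-v'_{<j}\|_\infty\big\}.
\end{equation}
Given forces $\lambda\in[-\Lambda,\Lambda]^N$, the \emph{ideal orbit} updates the coordinates in the order $j=1,\dots,N$ by
\begin{equation}
\label{eqn: ideal}
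\hat v_j^{(k)}=\clip\big(\hat v_j^{(k-1)}-s_k\lambda_j,\ I_j(\hat v_{<j}^{(k)})\big).
\end{equation}

To imitate this orbit, choose $\epsilon>0$ with $\eta:=8C\Lambda^2\epsilon^2\leq1$, and set
\begin{equation}
\label{eqn: scaling}
[y]_j=\epsilon^{j-N}v_j,\qquad[h]_j=\epsilon^{j-N}\lambda_j.
\end{equation}
Let $Y$ be the image of $P$. In the variables $v$, a step~\eqref{eqn: alm-proj} of size $s$ maps $v\in P$ to
\[
p=\argmin_{p'\in P}\sum_j\epsilon^{2j}(p'_j-\bar v_j)^2,\qquad\bar v=v-s\lambda.
\]
Put $\rho=\|p-\bar v\|_\infty$ and $\Delta_j=|p_j-\clip(\bar v_j,I_j(p_{<j}))|$. We bound $\Delta_j$ by an exchange argument.

Replace $p_j$ by $\clip(\bar v_j,I_j(p_{<j}))$. This lowers the $j$-th term of the objective by at least $\epsilon^{2j}\Delta_j^2$. Restore feasibility by clipping $p_{j+1},p_{j+2},\dots$ in turn to their new intervals. By~\eqref{eqn: clip}, coordinate $j+i$ moves by at most $C^i\Delta_j$. Since $p$ is optimal and $C\epsilon\leq1/2$,
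\[
\Delta_j^2\leq\sum_{i\geq1}\epsilon^{2i}\big(2\rho\,C^i\Delta_j+C^{2i}\Delta_j^2\big)\leq\frac83C\epsilon^2\rho\,\Delta_j+\frac13\Delta_j^2.
\]
Thus $\Delta_j\leq4C\epsilon^2\rho$. Also $\Delta_N=0$, since no coordinate follows the last one. Because $v\in P$, inequality~\eqref{eqn: clip} gives
\[
|p_j-v_j|\leq\max\big\{s\Lambda,\ C\|p_{<j}-v_{<j}\|_\infty\big\}+4C\epsilon^2\rho.
\]
Induction on $j$ yields $\rho\leq s\Lambda+C^{N-1}s\Lambda+4C\Lambda\epsilon^2\rho\leq\Lambda^2s+\rho/2$. Hence $\rho\leq2\Lambda^2s$, and
\begin{equation}
\label{eqn: local}
\Delta_j\leq\eta s\quad\text{for all }j,\qquad\Delta_N=0.
\end{equation}

Now start the true orbit $v^{(k)}$ and the ideal orbit at the same point of $P$. By~\eqref{eqn: clip} and~\eqref{eqn: local}, the errors $\mathcal E_j(k)=|v_j^{(k)}-\hat v_j^{(k)}|$ obey
\[
\mathcal E_j(k)\leq\max\Big\{\mathcal E_j(k-1),\ C\max_{i<j}\mathcal E_i(k)\Big\}+\eta s_k.
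\]
Induction on $k$ and $j$ gives $\mathcal E_j(k)\leq(1+C+\dots+C^{j-1})\eta\tau_k$. The error therefore grows only linearly in time:
\begin{equation}
\label{eqn: global}
\|v^{(k)}-\hat v^{(k)}\|_\infty\leq\Lambda\eta\,\tau_k.
\end{equation}

\subsection{Clock, gates and latches}

Consider a formula $Q_nb_n\cdots Q_1b_1\,\phi(b_1,\dots,b_n)$, where $Q_i\in\{\forall,\exists\}$ and $\phi$ is in conjunctive normal form. Computing its truth value $\chi\in\{0,1\}$ is PSPACE-complete~\citep{stockmeyer1973}. Let $\phi_i(b_{i+1},\dots,b_n)$ be the value after quantifying $b_1,\dots,b_i$, so that $\phi_0=\phi$ and $\phi_n=\chi$. Put $t_*=4(2^n-1)$ and $T_0=t_*+2$. We use four kinds of coordinates:
\begin{center}
\begin{tabular}{llll}
\hline
kind & interval & force & initial value\\
\hline
clock $t=v_1$ & $[0,T_0]$ & $-1$ & $0$\\
floor & $[l^-,+\infty)$, with $l^-\geq0$ & $\Lambda$ & lower endpoint\\
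ceiling & $[0,\min\{1,v_i\}]$, with $v_i$ earlier & $-\Lambda$ & upper endpoint\\
latch$(a,e)$ & $[\max\{0,a-2e\},\min\{1,a+2e\}]$ & $0$ & $a$\\
\hline
\end{tabular}
\end{center}
In a latch, $a$ is an earlier ceiling coordinate and $e$ is a sum of earlier coordinates. Thus $a\in[0,1]$ and $e\geq0$, and all intervals are nonempty.

Along the ideal orbit, floors stay at their lower endpoints, ceilings stay at their upper endpoints, and coordinate $j$ moves by at most $C^{j-1}s_k$ in step $k$. This follows by induction on $k$ and $j$. The clock moves by at most $s_k$. For $j\geq2$, the endpoints of $I_j$ move by at most $C^{j-1}s_k\leq\Lambda s_k$. The force then keeps a floor or ceiling on its endpoint, and a latch moves no farther than its endpoints do.

A floor can therefore compute $|\ell|$ or $\max\{0,\ell\}$ for any affine function $\ell$ of earlier coordinates. A floor followed by a ceiling computes $\sat(\ell)=\min\{1,\max\{0,\ell\}\}$. A latch copies $a$ when $e=0$. It keeps its value when $e\geq1/2$, and also when that value equals $a$.

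Assume $0<s_k\leq1$ and $\tau_k\to\infty$. The ideal clock is $t=\min\{\tau_k,T_0\}$. For $0\leq\nu<2^n$, call $\{t:|t-4\nu|\leq1\}$ the \emph{cell} $\nu$. Every cell contains an iterate with $|t-4\nu|\leq1/2$. After the clock, we append the following coordinates in order.

\paragraph{Timing signal}
Put $d_{n+1}=t$ and $d_{i-1}=|d_i-2^i|$ for $i=n+1,\dots,1$. Then $d_i\in[0,2^{i+1}]$, and the steps with $i\geq2$ preserve the distance to $4\mathbb Z$. Hence $d_0=2-\dist(t,4\mathbb Z)$. Set $e=\max\{0,\frac32-d_0\}$. This signal vanishes when $\dist(t,4\mathbb Z)\leq1/2$, and it is at least $1/2$ outside the cells.

\paragraph{Digits}
For $i=n,\dots,1$, put
\[
b_i=\sat\Big(t-\sum_{l>i}2^{l+1}b_l-2^{i+1}+2\Big).
\]
Throughout cell $\nu$, these are the binary digits of $\nu$, with $b_1$ least significant. Indeed, if the higher digits are correct, the argument lies within $1$ of $4((\nu\bmod2^i)-2^{i-1})+2$. It is then at least $1$ when the $i$-th digit is one, and at most $-1$ otherwise.

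\paragraph{The formula}
Evaluate each clause as $\sat$ of the sum of its literals, where a negated variable is $1-b_i$. Let $a_0=\sat\big(1-\sum(1-\text{clause})\big)$. In every cell, $a_0=\phi(b_1,\dots,b_n)$.

\paragraph{Quantifiers}
For $i=1,\dots,n$, put
\[
m_i=\text{latch}(a_{i-1},\,e+b_i),\qquad
a_i=\begin{cases}\sat(m_i+a_{i-1}),&Q_i=\exists,\\ \sat(m_i+a_{i-1}-1),&Q_i=\forall.\end{cases}
\]
We claim that $a_i=\phi_i(b_{i+1},\dots,b_n)$ at every iterate in any cell whose lowest $i$ digits are all one. The case $i=0$ was just shown. For $i\ge1$, let $\nu$ be such a cell and put $\nu'=\nu-2^{i-1}$. By induction, $a_{i-1}$ equals $\phi_{i-1}(0,b_{i+1},\dots,b_n)$ throughout cell $\nu'$, and $\phi_{i-1}(1,b_{i+1},\dots,b_n)$ throughout cell $\nu$.

At some iterate in cell $\nu'$ we have $e+b_i=0$. So $m_i$ copies the first value and keeps it for the rest of that cell. From then until the end of cell $\nu$, the clock is either outside the cells or in a cell with $b_i=1$. In both cases $e+b_i\geq1/2$, and $m_i$ does not move. In cell $\nu$, the gate $a_i$ thus combines the two required values. This proves the claim.

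\paragraph{Output}
Finally, put $e'=\max\{0,t-t_*-\frac12\}$ and $v_N=\text{latch}(a_n,e')$. In the last cell, $a_n=\chi$. The output latch copies this value and keeps it afterwards.

\medskip
The cascade has polynomial size, and $C$, $\Lambda$ and $T_0$ are at most $2^{\poly}$. Choose a rational $\epsilon=2^{-\poly}$ such that $\Lambda\eta(T_0+1)\leq1/100$. At the first index with $\tau_k\geq T_0$, estimate~\eqref{eqn: global} shows that the true orbit has $v_1\geq T_0-1/100$ and $|v_N-\chi|\leq1/100$. By~\eqref{eqn: local},
\[
v_1^{(k)}\geq\min\{v_1^{(k-1)}+s_k,\,T_0\}-\eta s_k\geq\min\{v_1^{(k-1)},\,T_0-\eta\}.
\]
So the true clock stays above $t_*+1$ from then on. Feasibility forces $e'\geq1/2$, and hence $I_N=[0,1]$. Since $\Delta_N=0$, the true output never moves again.

Write $Y=\{y:c+E^\top y\geq0\}$, with one column of $E$ for each inequality. Each term $[h]_j[y]_j$ is bounded below on $Y$, so the program~\eqref{eqn: lp} has a saddle point. By (F3) and (F4), $y_k$ is within $2^{\poly}/\tau_k$ of the dual solutions. By (F1), it converges to a dual solution $y^*$, and
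\begin{equation}
\label{eqn: time}
\|y_k-y^*\|\leq2^{\poly}/\tau_k,
\end{equation}
with a constant independent of the step sizes. At the limit we still have $I_N=[0,1]$, and $[h]_N=0$. We have proved the following theorem.

\begin{theorem}
\label{thm: qbf}
From a quantified Boolean formula with truth value $\chi$, one can construct in polynomial time a solvable rational program~\eqref{eqn: lp}, with $Y\subset\R^N_{\geq0}$, and a rational point $y_0\in Y$ with the following property. For all step sizes with $0<s_k\leq1$ and $\tau_k\to\infty$, the multipliers of \ALM{} converge to a dual solution $y^*$ such that
\[
\big|[y^*]_N-\chi\big|\leq1/100.
\]
Moreover, $y^*-[y^*]_N\mathbf e_N$ is also a dual solution.
\end{theorem}

\section{PSPACE-completeness for ALM, PALM, PDHG and ADMM}
\label{sec: pspace}

We now fix the four methods and show that their limits are computable in polynomial space. We then transfer \Cref{thm: qbf} to each of them by hiding the primal variables.

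\subsection{The four methods and an upper bound}
\label{subsec: methods}

An \emph{instance} is a solvable program~\eqref{eqn: lp} together with an initial state $q_0$, all rational and written in binary. Let $S$ be the set of states fixed by the method, and write $\Delta q_k=q_k-q_{k-1}$.

For \ALM{} and \PALM{} we use $s_k=k^r$, with a fixed integer $r\geq0$. The states are $y_k$ and $(x_k,y_k)$, respectively.

For \PDHG{}~\citep{chambolle2011} we use unit steps and require $\|E\|\leq1/2$. The state is $q_k=(x_k,y_k)$, where
\[
x_k=(x_{k-1}-c-E^\top y_{k-1})_+,\qquad y_k=y_{k-1}+E(2x_k-x_{k-1})-h.
\]
Equivalently,
\begin{equation}
\label{eqn: pdhg}
-W\Delta q_k\in F(q_k),\qquad W=\begin{pmatrix}I&-E^\top\\-E&I\end{pmatrix},\qquad\tfrac12I\preceq W\preceq\tfrac32I.
\end{equation}
This is an implicit orbit for the inner product defined by $W$. Euclidean distances between two runs therefore grow by a factor of at most $\sqrt3$ in total.

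For \ADMM{} we split the affine constraint from the orthant and use unit penalty. With $u_k=(q_k)_+$ and $x_k=(-q_k)_+$, the iteration is
\[
q_k=u_{k-1}-\Proj_{\{x:\,Ex=h\}}(x_{k-1}+u_{k-1}-c).
\]
This is the Douglas--Rachford form of \ADMM{}, and the map $q_{k-1}\mapsto q_k$ is firmly nonexpansive~\citep{eckstein1992}. If $\pi_k$ is the least-norm multiplier of the projection, then
\begin{equation}
\label{eqn: admm}
E(x_k-\Delta u_k)=h,\qquad c+E^\top\pi_k=u_k-\Delta x_k.
\end{equation}
Also $\|\Delta x_k\|^2+\|\Delta u_k\|^2\leq\|\Delta q_k\|^2$. The fixed states are the vectors $c+E^\top y-x$ with $(x,y)$ a saddle point.

By (F4) and firm nonexpansiveness, the states of each method are bounded by $2^{\poly}$, and $\min_{i\leq k}\|\Delta q_i\|\leq2^{\poly}/\sqrt k$. Step $i$ supplies a point $(x,y)$ and a vector $g\in F(x,y)$ with $\|g\|\leq2^{\poly}\|\Delta q_i\|$. For \ADMM{}, these are $(x_i,\pi_i)$ and $g=(-\Delta x_i,-E\Delta u_i)$. The saddle points are the solutions of
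\[
x\geq0,\qquad Ex=h,\qquad c+E^\top y\geq0,\qquad\langle c,x\rangle+\langle h,y\rangle\leq0.
\]
At $(x,y)$, the first three conditions are violated by at most $\|g\|$, and $\langle c,x\rangle+\langle h,y\rangle=\langle g,(x,y)\rangle$. For \ALM{} the primal part of $g$ vanishes, so no bound on $x$ is needed. Now (F4) gives $\dist(q_i,S)\leq2^{\poly}\|\Delta q_i\|$. All later states stay within $\sqrt3\dist(q_i,S)$ of the fixed state nearest to $q_i$. The states therefore converge, and
\begin{equation}
\label{eqn: upper}
\|q_k-q_\infty\|\leq2^{\poly}/\sqrt k.
\end{equation}
Each step is explicit or a convex quadratic program, and rounding errors accumulate at most linearly. Hence $2^{\poly}$ steps can be simulated to accuracy $2^{-\poly}$ in polynomial space. By~\eqref{eqn: upper}, the limit can be computed to this accuracy in polynomial space as well.

\subsection{The limit}
\label{subsec: limit}

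Take the program of \Cref{thm: qbf}. We choose four parameters in the order $T,\sigma,\delta,\theta$, each of polynomial bit length. The first is a positive integer, and the others are reciprocals of positive integers.

Choose $T$ so that the bound~\eqref{eqn: time} is at most $1/100$ at time $T$. Then choose $\sigma$ with $2\|h\|\sqrt{\sigma T}\leq1/100$. Let $(\bar y_k)$ be the \ALM{} orbit from $y_0$ with constant step $\sigma$, and let $y^*$ be its limit.

Declare all primal variables hidden. We have
\[
\mathcal N_Y(y)=\{-Ex:\ x\geq0,\ \langle x,c+E^\top y\rangle=0\},
\]
so every pair $(y,g)$ with $g\in h+\mathcal N_Y(y)$ is carried by $F$. The witness solves $Ex=h-g$. By Carath\'eodory's theorem, it can be supported on linearly independent columns of $E$. Along $(\bar y_k)$ we have $\|g\|\leq\|h\|$, by~\eqref{eqn: alm-proj}. So these witnesses, and a witness $x^*$ for $(y^*,0)$, have norm at most some $B=2^{\poly}$. Since $Y\subset\R^N_{\geq0}$, the same pairs are carried by the maximal monotone operator
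\[
F^+(x,y)=F(x,y)+\{0\}\times\mathcal N_{\R^N_{\geq0}}(y).
\]

Choose $\delta$ with $(T/\sigma+1)\delta B\leq1/100$, and put $w^*=(\delta x^*,y^*)$. Consider the orbits of $F_\delta$ and $F_\delta^+$ from $(0,y_0)$ with constant step $\sigma$. By~\eqref{eqn: shadow}, they are within $2/100$ of $w^*$ at time $T$. Both operators contain $(0,h)$ at the starting point, whatever the value of $\delta$. Hence (F2) applies with a constant independent of $\delta$. Every implicit orbit of either operator from $(0,y_0)$ therefore satisfies
\begin{equation}
\label{eqn: robust}
\|w_k-w^*\|\leq3/100\qquad\text{for all }k\geq k_1,
\end{equation}
provided that its steps are at most $\sigma$ up to the first index $k_1$ with $\tau_{k_1}\geq T$. By (F2) for $h+\mathcal N_Y$, the same holds for \ALM{}, with $y^*$ in place of $w^*$.

Our final data are
\[
(\hat c,\hat E,\hat h)=\theta\,(c/\delta,\ E/\delta,\ h),
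\]
whose operator is $\theta F_\delta$. Each condition on $\theta$ below holds for some $\theta=2^{-\poly}$.

\paragraph{ALM and PALM}
Start from $y_0$ and $(0,y_0)$, respectively. The effective step sizes are $\theta k^r$. By~\eqref{eqn: small-steps}, estimate~\eqref{eqn: robust} applies when $\theta$ is small.

\paragraph{PDHG}
Take $\theta\leq\sigma$ with $\|\hat E\|\leq1/2$, and start from $q_0=(0,y_0)$. Since $(0,\theta h)\in\theta F_\delta(q_0)$, the iteration maps $q_0+W^{-1}(0,\theta h)$ to $q_0$. Nonexpansiveness in the $W$-norm then gives $\|\Delta q_k\|\leq2\theta\|h\|$ for all $k$. By~\eqref{eqn: pdhg},
\[
q_k=J_{\theta F_\delta}\big(q_{k-1}+(I-W)\Delta q_k\big).
\]
After $k_1=T/\theta$ steps, the state is within $2T\|\hat E\|\|h\|$ of the implicit orbit. For small $\theta$, estimate~\eqref{eqn: robust} gives $\|q_{k_1}-w^*\|\leq4/100$.

\paragraph{ADMM}
Take $\theta\leq\sigma$. Use the matrix $[\hat E\ \ I]$, the cost $(\hat c,0)$ and the right-hand side $\hat h$. Write the positive part of the state as $(u,y)$ and the negative part as $(x,x')$. Start from $q_0=(\hat c+\hat E^\top y_0,\,y_0)\geq0$. The first projection is applied to a vector in the row space of $[\hat E\ \ I]$. So $-\Delta q_1$ is the least-norm solution of the constraints, and $\|\Delta q_k\|\leq\|\Delta q_1\|\leq\theta\|h\|$.

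The second equation in~\eqref{eqn: admm} gives $\pi_k=y_k-\Delta x'_k$. Substituting this, we find
\[
\left\{\begin{aligned}
&-\Delta x_k+\hat E^\top\Delta x'_k=\hat c+\hat E^\top y_k-u_k,\\
&-\Delta y_k-\hat E\Delta u_k=\hat h-\hat Ex_k-x'_k.
\end{aligned}\right.
\]
By complementarity, the right-hand side belongs to $\theta F_\delta^+(x_k,y_k)$. So $(x_k,y_k)$ follows the implicit orbit of $F_\delta^+$ with step $\theta$, up to an error of $\theta\|\hat E\|\|h\|$ per step. At $k_1=T/\theta$, the total error is at most $T\|\hat E\|\|h\|$. The same two equations bound $u_{k_1}$ and $x'_{k_1}$ by $\theta\,2^{\poly}$, where $2^{\poly}$ does not depend on $\theta$. For small $\theta$, the state $q_{k_1}$ is thus within $4/100$ of the fixed state $(\hat c+\hat E^\top y^*-\delta x^*,\ y^*)$.

\medskip
In all four cases we have found a fixed state $q^*$, with last coordinate $[y^*]_N$, such that
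\begin{equation}
\label{eqn: final}
\|q_k-q^*\|\leq\sqrt3\cdot\frac{4}{100}<\frac{7}{100}\qquad\text{for all }k\geq T/\theta.
\end{equation}
The last coordinate of the limit is therefore within $8/100$ of $\chi$. Together with \Cref{subsec: methods}, this proves our main theorem.

\begin{theorem}
\label{thm: limit}
Fix one of the four methods of \Cref{subsec: methods}. Given an instance whose limit has last coordinate either at most $1/3$ or at least $2/3$, it is PSPACE-complete to decide which case holds.
\end{theorem}

\begin{remark}
Unless $\mathrm P=\mathrm{PSPACE}$, the limit cannot be described as the unique solution of a linear or convex quadratic program constructible in polynomial time. Nor can any polynomial-time scheme, however fast its step sizes grow, always return the same solution. By contrast, Halpern anchoring of a fixed resolvent converges to the nearest saddle point~\citep{wittmann1992}, which solves a quadratic program.
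\end{remark}

\begin{remark}
For \PALM{} and \PDHG{}, the hard coordinate can also be made primal. Minimize $\langle h,y\rangle$ subject to $u-E^\top y=c$ and $u\geq0$, with $y$ free, and hide both $u$ and the multiplier $x$. The same pairs $(y,g)$ are carried, with witnesses $(c+E^\top y,x)$. Start the hidden coordinates at $\delta(c+E^\top y_0,0)$. This adds only $\delta\,2^{\poly}$ to~\eqref{eqn: shadow}, and the rest of the argument is unchanged.
\end{remark}

\subsection{The iteration count}

A small perturbation turns the stored truth value into a delay. Fix an integer $p\geq1$, and put $K=2T/\theta$ and $\kappa=1/(200K^{p(r+1)})$, with $r=0$ for \PDHG{} and \ADMM{}. In the instances of \Cref{subsec: limit}, replace $h$ by $h+\kappa\mathbf e_N$.

This shifts the operator by a constant of norm $\theta\kappa$. For \ADMM{}, it shifts the affine projection by at most the same amount. By nonexpansiveness, the states up to index $K^p$ change by at most
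\[
2\theta\kappa\sum_{i\leq K^p}i^r\leq1/100.
\]

We have $[y]_N\geq0$ on $Y$, and by \Cref{thm: qbf} the point $y^\circ=y^*-[y^*]_N\mathbf e_N$ was a dual solution. So the new dual solutions are exactly the old ones with last coordinate zero. Every new fixed state therefore has last coordinate at most zero. Moreover, $y^\circ$ forms a new saddle point with $x^*+\kappa\mathbf e_i$, where $i$ is the column for the inequality $[y]_N\geq0$.

If $\chi=0$, the corresponding fixed state is within $3/100$ of $q^*$, and~\eqref{eqn: final} gives $\dist(q_K,S)\leq11/100$. If $\chi=1$, the last coordinate of $q_{K^p}$ is at least $91/100$. Membership in PSPACE follows by simulation, because the distance to $S$ is found by solving a quadratic program. We obtain the following theorem.

\begin{theorem}
\label{thm: count}
Fix one of the four methods and an integer $p\geq1$. Given an instance and an integer $K\geq2$ in binary, it is PSPACE-complete to distinguish between
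\[
\dist(q_K,S)\leq1/3\qquad\text{and}\qquad\dist(q_{K^p},S)\geq2/3.
\]
\end{theorem}

\begin{remark}
Let $k_*$ be the first index with $\dist(q_k,S)\leq1/3$. The first case gives $k_*\leq K$. The second gives $k_*>K^p$, because $\sqrt3/3<2/3$. Applying the theorem with exponent $2p$ shows that, unless $\mathrm P=\mathrm{PSPACE}$, no bound computable in polynomial time lies between $k_*$ and $(k_*+2)^p$ on every instance. This applies to any condition number or Lyapunov estimate that can be evaluated efficiently.
\end{remark}

\section{Relative accuracy: from minimization to minimax}
\label{sec: relative}

In the instances above, the initial distance $R=\dist(q_0,S)$ is exponentially large. We now ask for the limit to accuracy $\varepsilon R$, with $s_k=k^r$ as before. At this accuracy, \ALM{} and \PALM{} behave differently.

\subsection{Fast-forwarding the classical ALM}

By (F4), $R^2$ is computable in polynomial time, so it is either zero or at least $2^{-\poly}$. Assume $R>0$. By~\eqref{eqn: upper}, there is an integer $m$, polynomial in the input length and $\log(1/\varepsilon)$, such that $\|y_k-y_\infty\|\leq\varepsilon R/3$ for $k\geq2^m$.

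Perform the first $n_0$ steps as prescribed. Then, for $k=n_0,2n_0,\dots,2^{m-1}n_0$, replace steps $k+1,\dots,2k$ by $n_0$ equal steps of the same total length. By (F3), the operator $h+\mathcal N_Y$ has an element of norm at most $R/\tau_k$ at $y_k$. Also $\tau_k\geq k^{r+1}/(r+1)$. By (F2), the original and the replaced block, both started at $y_k$, end at distance at most
\[
\frac{R}{\tau_k}\Big(k(2k)^{2r}+\frac{k^2(2k)^{2r}}{n_0}\Big)^{1/2}\leq2^r(r+1)\,R\,\sqrt{\frac{2}{n_0}}.
\]
The blocks are nonexpansive, so these errors add. Some $n_0=O(m^2/\varepsilon^2)$ makes their sum at most $\varepsilon R/3$. Rounding the $(m+1)n_0$ projections to polynomially many bits costs another $\varepsilon R/3$. This proves the following theorem.

\begin{theorem}
\label{thm: fptas}
For \ALM{} with $s_k=k^r$, the limiting multiplier of any instance can be computed to accuracy $\varepsilon R$ in time polynomial in the input length and $1/\varepsilon$.
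\end{theorem}

\subsection{Inapproximability for the proximal ALM}

The preceding argument needs (F3), which fails for saddle operators because their orbits can rotate. We use rotation to search through the cuts of a graph. The encoding of NP-hard problems in sparse trigonometric sums goes back to \citet{plaisted1984}.

Let $\mu$ be the largest fraction of the edges of a graph that lie in a cut. There are rational constants $0<\alpha<\alpha'\leq1$ for which it is NP-hard to distinguish $\mu\leq\alpha$ from $\mu\geq\alpha'$~\citep{papadimitriou1991,arora1998}. By taking disjoint copies, we may assume that the number $m$ of edges satisfies $3m=D^2$ for an integer $D$. Put
\[
\gamma=\frac{\alpha'-\alpha}{6},\qquad\psi_0=\frac{1+2\alpha}{3}.
\]
Fix an even integer $b$ with $2\pi/(b-1)\leq\gamma$, and give vertex $i\in\{1,\dots,n\}$ the frequency $\nu_i=b^{-i}$. Define
\[
G(t)=\frac1{3m}\sum_{\text{edges }ij}\big(\cos2\nu_it+\cos2\nu_jt-\cos(\nu_i-\nu_j)t\big).
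\]
This function is $1$-Lipschitz.

For a given $t$, write $\nu_it=\pi n_i+\beta_i$ with $n_i\in\mathbb Z$ and $|\beta_i|\leq\pi/2$. The parities of the $n_i$ define a cut. An edge in the cut contributes at most $3$. Any other edge contributes
\[
1-2\sin^2\beta_i-2\sin^2\beta_j+2\sin^2\frac{\beta_i-\beta_j}{2}\leq1.
\]
Conversely, let $(\chi_i)$ be the indicator of a maximum cut, and put $t^\circ=\pi\sum_i\chi_ib^i$. Then $\nu_it^\circ$ is within $\pi/(b-1)$ of $\pi\chi_i$ modulo $2\pi$. Hence
\begin{equation}
\label{eqn: cut}
\frac{1+2\mu}{3}-\gamma\leq G(t^\circ)\leq\sup_tG(t)\leq\frac{1+2\mu}{3}.
\end{equation}

Let $\Omega$ be the diagonal matrix of the $3m$ positive frequencies in $G$. Let $a=D^{-1}(1,\dots,1)$, and let $y_0$ have entries $\pm D^{-1}$ according to the signs in $G$. Then $\|a\|=\|y_0\|=1$ and $G(t)=\langle a,\cos(t\Omega)y_0\rangle$. Consider the linear program
\begin{equation}
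\label{eqn: rotation-lp}
\min\ 0\quad\mathrm{s.t.}\quad\Omega x-ua=0,\quad u=0,\quad u\geq0,
\end{equation}
with multipliers $y$ and $\psi$ for the two equations. Hide the scalar $u$. The pairs carried by this program form the graph of the maximal monotone operator
\[
M(x,y,\psi)=(\Omega y,-\Omega x,0)+\mathcal N_{\{\langle a,y\rangle\leq\psi\}}(x,y,\psi),
\]
where the normal vector is $u\,(0,a,-1)$. The zeros of $M$ are the points $(0,0,\psi)$ with $\psi\geq0$. Start from $(0,y_0,\psi_0)$, at distance $R=1$ from them, and use steps $s_k=\theta k^r$.

Along the implicit orbit of $M$, the sequence $\psi_k$ is nondecreasing. The complex vector $\zeta_k=y_k+\mathrm ix_k$ satisfies
\[
(I+\mathrm is_k\Omega)\zeta_k=\zeta_{k-1}-(\psi_k-\psi_{k-1})a.
\]
Let $\bar\zeta_k$ solve the same recursion without the last term, so that $\|\zeta_k-\bar\zeta_k\|\leq\psi_k-\psi_0$. Let $X_1,X_2,\dots$ be independent exponential random variables of mean one. Since $(1+\mathrm is\omega)^{-1}=\mathbb E\,e^{-\mathrm is\omega X_1}$,
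\begin{equation}
\label{eqn: average}
\langle a,\operatorname{Re}\bar\zeta_k\rangle=\mathbb E\,G(s_1X_1+\dots+s_kX_k).
\end{equation}

If $\mu\leq\alpha$, then~\eqref{eqn: cut} and~\eqref{eqn: average} show that the unconstrained orbit never leaves the half-space. Hence $\psi_\infty=\psi_0$.

Suppose instead that $\mu\geq\alpha'$, so that $G(t^\circ)\geq\psi_0+3\gamma$. We have $t^\circ\leq7b^n$. By~\eqref{eqn: small-steps}, we can choose $\theta=2^{-\poly}$ in advance so that the first index with $\tau_k\geq t^\circ$ satisfies
\[
|\tau_k-t^\circ|+\Big(\sum_{i\leq k}s_i^2\Big)^{1/2}\leq\gamma.
\]
Then~\eqref{eqn: average} is at least $\psi_0+2\gamma$. Feasibility gives $\psi_k\geq\langle a,y_k\rangle\geq\psi_0+2\gamma-(\psi_k-\psi_0)$, and so $\psi_\infty\geq\psi_0+\gamma$.

It remains to pass from $M$ to \PALM{}. If $g\in M(x,y,\psi)$ and $\psi\geq0$, the distance to the zero $(0,0,\psi)$ is at most $3\|\Omega^{-1}\|\|g\|$. By (F1), one of the first $k$ residuals has norm at most $1/(\theta\sqrt k)$. So for some $K=2^{\poly}$, the orbit of $M$ is within $\gamma/10$ of its limit at step $K$. The witnesses $(\psi_k-\psi_{k-1})/s_k$ are at most $1/\theta$. Choose $\delta$ with $(K+1)\delta/\theta\leq\gamma/10$. Rescale the hidden coordinate of~\eqref{eqn: rotation-lp} by $\delta$, and multiply the data by $\theta$. By~\eqref{eqn: shadow}, the limit of \PALM{} with steps $k^r$ is within $\gamma/5$ of the limit for $M$.

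The \PALM{} iterates satisfy $\|x_k\|\leq1$. Adding the bounds $[x]_j\geq-2$ changes neither the iterates nor the saddle points, and a translation then gives the form~\eqref{eqn: lp}. Since $\gamma/5+\gamma/4<\gamma/2$, knowing the limit to accuracy $\gamma/4$ separates the two cases. We conclude as follows.

\begin{theorem}
\label{thm: apx}
There is an absolute constant $\varepsilon_0>0$ such that, for every fixed integer $r\geq0$, computing the limiting multiplier of \PALM{} with $s_k=k^r$ to accuracy $\varepsilon_0R$ is NP-hard. This holds even when the program has zero objective and a single feasible point, and the primal iteration starts at that point.
\end{theorem}

\section{Conclusion and further directions}
\label{sec: conclusion}

We have shown that the implicit \GDA{} viewpoint on \PALM{} has a converse: linear programs approximate all finite-dimensional monotone resolvents. For fixed implicit schemes, an analysis based on monotonicity alone therefore loses nothing in the dimension-free worst-case residual, and at most a factor of two in the gap. On individual linear programs, predicting the limit or the iteration count of \ALM{}, \PALM{}, \PDHG{} or \ADMM{} is PSPACE-complete. At constant relative accuracy, adding the proximal term turns a polynomial-time problem into an NP-hard one.

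Three questions remain open. First, our hardness results do not cover momentum or restarts, and it would be interesting to classify accelerated schemes by the complexity of the solution they select. Second, the problem in \Cref{thm: apx} is NP-hard and solvable in polynomial space, but we do not know its exact complexity. Third, our instances rely on extreme scaling of rows and columns. We do not know whether hardness survives the equilibration that practical solvers apply before iterating.

\end{document}
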